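# Half a Nat per Epoch: Sharp Generalization Bounds for Zeroth-Order Adam at Every Level of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers fine-tune language models for hundreds of epochs on a few hundred examples. The *weak adaptivity hypothesis* proposes that the constant $\delta$ in the denominator of ZO-Adam should grow with the dimension $d$, partly in order to obtain dimension-free generalization. We determine how fast such optimizers can memorize their training set. Suppose that the per-example gradients are not confined to logarithmically many directions and that the batch size is at least polylogarithmic. Then the entire run of *any* optimizer driven by the two-point Gaussian estimator carries at most $\frac12+o(1)$ nats of information about the training set per epoch. No noise is added, and the step sizes, momentum and $\delta$ are arbitrary. After $\tau$ epochs on $n$ examples, the generalization gap of every $[0,1]$-valued error is therefore at most $(\frac12+o(1))\sqrt{\tau/n}$. The last iterate of MeZO attains the half nat, and ZO-Adam attains the order $\sqrt{\tau/n}$ for every $\delta\ge0$. The quantity that has to grow with the dimension is the batch size: below order $\log d/\log n$, one epoch can reveal $n\log n$ nats. A floating-point version of the upper bound does not involve $d$ at all.

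## 1 Introduction

Backpropagation dominates the memory cost of fine-tuning large language models. MeZO (Malladi et al., 2023) avoids it by estimating the gradient from two forward passes along a random direction. Its steps are cheap but numerous, and a typical run passes over a small training set hundreds of times. It is natural to ask how much of that set a billion-parameter model can memorize along the way.

The MeZO-A³dam paper (Anonymous) studies generalization for ZO-Adam. It formulates the weak adaptivity hypothesis and states a dimension-free stability bound for $\delta\gtrsim d^{2/3}$. That bound uses step sizes $\alpha/t$ and momentum parameters tending to one, whereas the experiments keep all three constant. Its proof also uses the identity $\mathbb E\|\langle a,u\rangle u\|^2=3\|a\|^2$ for Gaussian $u$ (Lemma C.6 there), in which the correct factor is $d+2$. The generalization of ZO-Adam with its usual hyperparameters is thus unresolved.

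Table 1: Generalization guarantees for nonconvex losses.

| Analysis | Optimizer | Main requirement | Conclusion |
|---|---|---|---|
| Nikolakakis et al. (2022); Liu et al. (2024) | Non-adaptive ZO | Small or decaying steps | Stability |
| Anonymous (as stated) | ZO-Adam | Steps $\alpha/t$, $\beta_1,\beta_2\to1$, $\delta\gtrsim d^{2/3}$ | Stability |
| Feldman & Steinke (2018) | Any | Added Gaussian noise | Information bound |
| Blanc (2023) | Any | Answers take $r$ values | $4(r-1)$ nats per epoch |
| **This paper** | **Any ZO optimizer** | Diverse gradients, polylogarithmic batch | **$\frac12+o(1)$ nats per epoch, sharp** |

Our approach bounds the information in the gradient estimates themselves, so the update rule never enters. The contributions are as follows.

- **A sharp memorization rate.** Every ZO optimizer learns at most $\frac12+o(1)$ nats per epoch about its training set (Theorem 4.1). This bounds the generalization gap, including that of the classification error (Corollary 4.1).
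- **A floating-point version.** If the minibatch loss difference is rounded, the same rate holds for any loss and smoothing parameter, under a condition on the per-example differences (Theorem 4.2).
- **Matching lower bounds.** The constant $\frac12$ is attained, and no $\delta$ improves the worst-case order of the gap (Theorem 5.1). Neither the batch-size condition nor the diversity condition can be dropped (Theorem 5.2).

## 2 Preliminary: Zeroth-Order Optimizers

Let $\mathcal Z$ be a finite set, such as the labeled token sequences of bounded length. The training set $S=(z_1,\dots,z_n)$ is i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. Step $t$ draws indices $I_1,\dots,I_B$ uniformly from $[n]$ with replacement and a direction $u_t\sim\mathcal N(0,I_d)$. It then forms

$$
s_t=\frac1B\sum_{l=1}^B\frac{\mathcal L(\theta_{t-1}+\mu u_t;z_{I_l})-\mathcal L(\theta_{t-1}-\mu u_t;z_{I_l})}{2\mu},\qquad \hat g_t=s_tu_t .
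$$

For $\mu=0$, the quotient means the directional derivative. A run of $T$ steps lasts $\tau=TB/n$ *epochs*.

**Definition 2.1 (ZO optimizer).** *A ZO optimizer is any measurable rule that computes $\theta_t$, for $t\ge0$, from $\hat g_1,\dots,\hat g_t$ and independent internal randomness. Its run $\mathcal R$ consists of all estimates and all iterates.*

MeZO is the rule $\theta_t=\theta_{t-1}-\alpha\hat g_t$. ZO-Adam starts from $m_0=v_0=0$ and applies the update of Kingma & Ba (2015):

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^{\odot2},
$$

$$
\theta_t=\theta_{t-1}-\alpha\frac{\hat m_t}{\sqrt{\hat v_t}+\delta},\qquad \hat m_t=\frac{m_t}{1-\beta_1^t},\quad \hat v_t=\frac{v_t}{1-\beta_2^t}.
$$

Definition 2.1 also covers MeZO-A³dam, weight decay, Lion and 8-bit optimizer states.

**Definition 2.2 (Generalization gap).** *For a measurable error $\mathrm{err}:\mathbb R^d\times\mathcal Z\to[0,1]$, let $R(\theta)$ and $R_S(\theta)$ be its averages over $\mathcal D$ and $S$. The gap is $\epsilon_{\rm gen}=\mathbb E[R(\theta_T)-R_S(\theta_T)]$.*

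## 3 Minibatch Noise Limits Memorization

We first explain heuristically where the half nat comes from. Fix $\theta$ and $u$, and standardize the $n$ per-example differences to numbers $x_1,\dots,x_n$ with mean zero and variance one. Their minibatch sum is roughly $\mathcal N(0,B)$. Deleting example $i$ moves its mean by about $-Bx_i/n$, at a KL divergence of $Bx_i^2/(2n^2)$. Summing over $i$ and over the $n/B$ steps of an epoch gives $\frac12$.

Two obstacles separate this calculation from a proof.

**The sum is discrete.** Known exactly, it typically identifies the batch. However, the optimizer sees only the product $s_tu_t$, and the random length of $u_t$ blurs $s_t$ by a relative amount $d^{-1/2}$. We show that a random projection of diverse gradients has no arithmetic structure down to that scale. The tiny blur then suffices to make the sum smooth.

**The Gaussian approximation is too coarse.** Its error is of order $B^{-1/2}$, while the effect to be measured is of order $B/n^2$. We compare the laws with and without example $i$ directly, at a common saddle point. Their non-Gaussian parts cancel to the required order.

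## 4 Theory

Logarithms are natural, and $c,C,C_1,C_2$ denote positive absolute constants. Put

$$
N=n\log(n|\mathcal Z|),\qquad \ell=\log N,\qquad k=\lceil C_1(\ell+\log d)\rceil .
$$

### 4.1 Information

Let each $\mathcal L(\cdot;z)$ be differentiable, and $L$-smooth if $\mu>0$. At a given step, let $g_j=\nabla\mathcal L(\theta_{t-1};z_j)$ have mean $\bar g$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\frac1n\sum_j(g_j-\bar g)(g_j-\bar g)^\top$, and set $\sigma^2=\sum_{j>k}\lambda_j$. Given $K\ge1$, we call the step *good* if:

- **(D-1)** $\sigma>0$ and $\max_j\|g_j-\bar g\|\le K\sigma$.
- **(D-2)** $\mu=0$, or $\mu L d^{3/2}\le\sigma N^{-10}$.

Condition (D-1) says that some gradient variance remains after the top $k$ directions are removed. It allows one direction to carry most of the variance, so it is compatible with low effective rank.

For example, suppose that $\|g_j\|\le G$, that the Gram matrix of the gradients has least eigenvalue $\lambda_{\min}>0$, and that $k+1\le n/2$. Then $\Sigma$ has $n-1$ eigenvalues of size at least $\lambda_{\min}/n$, and (D-1) holds with $K^2=8G^2/\lambda_{\min}$.

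Condition (D-2) has the same power of $d$ as the condition on $\mu$ in the MeZO-A³dam analysis. Both conditions are needed only along the run. We write $p$ for the probability that some step is not good.

**Theorem 4.1 (Half a Nat per Epoch).** *There are absolute constants $C_1,C_2$ such that, if*

$$
C_1K^2(\ell^2+\log d)\le B\le n/2,
$$

*then every ZO optimizer satisfies, for every $T$,*

$$
I(S;\mathcal R)\le\Big(\frac12+\varepsilon+N^2p\Big)\tau,\qquad\text{where }\varepsilon=\frac{C_2K\ell}{\sqrt B}.
$$

**On the Dependence on $d$.** The dimension does not appear in the bound. Apart from (D-2), it enters the hypotheses only through $\log d$. Theorem 5.2 shows that some dependence of this kind is unavoidable in exact arithmetic.

In finite precision, both $d$ and (D-2) can be removed. Call $\mathrm{fl}:\mathbb R\to\mathbb R$ a *$b$-bit rounding* if it is locally constant away from $0$ and a set of breakpoints, any two of which satisfy $|y-y'|\ge2^{-b}\min(|y|,|y'|)$. For floating point, $b$ is essentially the mantissa length.

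Now let the optimizer choose at each step *any* function $D_t:\mathcal Z\to\mathbb R$, using earlier answers and its own randomness. It receives $\mathrm{fl}\big(\frac1B\sum_lD_t(z_{I_l})\big)$, and its run consists of all queries, answers and iterates. Taking $D_t$ to be a finite difference covers every $\mu$, nondifferentiable losses, and methods that keep the seed and the scalar separately.

Let $x_1,\dots,x_n$ be the values $D_t(z_j)$, standardized to mean zero and variance one. Given $A\ge1$, call the step *good* if these values are not all equal and:

- **(F)** $\max_j|x_j|\le A$, and $\big|\frac1n\sum_je^{\mathrm i\omega x_j}\big|^2\le1-\frac1{4A^2}$ whenever $\frac1A\le|\omega|\le2^bN^{13}$.

**Theorem 4.2 (Floating-Point Version).** *If $C_1A^2(\ell+b)\le B\le n/2$, then the bound of Theorem 4.1 holds in this model with $\varepsilon=C_2A\sqrt{\ell/B}$.*

**On Novelty.** Counting bits gives a bound of order $b$ nats per *step*. The bound of Blanc (2023) is per epoch but is exponential in the number of bits. Under (F), the precision leaves the bound and affects only the required batch size. Ordinary minibatch noise then does the work of the Gaussian noise that Feldman & Steinke (2018) add on purpose.

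### 4.2 Generalization

**Corollary 4.1 (Generalization at Every Level of Adaptivity).** *In the setting of either theorem, every error function satisfies*

$$
|\epsilon_{\rm gen}|\le\frac12\sqrt{\frac{(1+2\varepsilon)\tau}{n}}+2p .
$$

*Moreover, for every $\lambda>0$,*

$$
(1-e^{-\lambda})\,\mathbb ER(\theta_T)\le\lambda\,\mathbb ER_S(\theta_T)+\Big(\frac12+\varepsilon\Big)\frac\tau n+(1+\lambda)p .
$$

**Remarks.** The second inequality gives the faster rate $\tau/n$ when the training error is small. Neither inequality restricts $\alpha,\beta_1,\beta_2$ or $\delta$, so these may be set to whatever a convergence analysis or a tuning grid prescribes.

For a sense of scale, $20{,}000$ steps with $B=16$ and $n=1000$ make $320$ epochs. The leading terms are then $160$ nats and a gap of $0.28$, whatever the model size. These numbers are only illustrative. We have not optimized the constants or measured $K$ on language models.

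## 5 Lower Bounds

In the *coordinate problem*, $\mathcal D$ is uniform on $\mathcal Z=[n^6]$, $d\ge n^6$, $\mathcal L(\theta;z)=\theta_z$ and $\theta_0=0$. The training examples are distinct except with probability at most $n^{-4}$. In that case $\Sigma$ has $n-1$ eigenvalues equal to $1/n$. Whenever its batch-size condition holds, Theorem 4.1 therefore applies with $K=2$, $L=0$ and $N^2p=o(1)$.

**Theorem 5.1 (Sharpness).** *Consider the coordinate problem with $B\le n/4$, $1\le\tau\le n$ and any constant step size $\alpha>0$.*

*(a) The last iterate of MeZO satisfies $I(S;\theta_T)\ge(\frac12-CB/n)\tau$.*

*(b) Let $\beta_1^2<\beta_2<1$. For every $\delta\ge0$, there is an error function for which ZO-Adam has $\epsilon_{\rm gen}\ge c_\beta\sqrt{\tau/n}$. The constant $c_\beta>0$ depends only on $\beta_1,\beta_2$. The error is a sigmoid of the loss, with a scale depending on the hyperparameters.*

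Thus the worst-case information is $(\frac12+o(1))\tau$ when $\log^2n+\log d\ll B\ll n$ and $1\le\tau\le n$. In that range, the worst-case gap of ZO-Adam has order $\sqrt{\tau/n}$ uniformly in $\delta$.

**Theorem 5.2 (Both Conditions Are Needed).** *Let $n$ be large, $B\le n/4$ and $T=\lceil n/B\rceil$.*

*(a) In the coordinate problem with $B\le c\log d/\log n$, every ZO optimizer has $I(S;\mathcal R)\ge n\log n$. Some ZO optimizer has $\epsilon_{\rm gen}\ge\frac12$ for a suitable error.*

*(b) If $d\ge n^C$, there is a linear problem with collinear gradients on which every ZO optimizer has $I(S;\mathcal R)\ge c(n/B)\log n$.*

## 6 Conclusion

With diverse gradients and a polylogarithmic batch, ZO optimization memorizes at most $\frac12+o(1)$ nats per epoch, and this rate is attained. In this regime, $\delta$ need not grow with $d$ for ZO-Adam to generalize, and increasing it does not improve the worst-case order of the gap. It may still affect test accuracy through the training error. Our analysis uses independent batches with one direction each. Random reshuffling and many directions per batch are left open.

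## References

Akiyama, S. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

Anonymous. MeZO-A³dam: Memory-efficient zeroth-order Adam with adaptivity adjustments for fine-tuning LLMs. Manuscript under review.

Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A. Noiseless database privacy. *ASIACRYPT*, 2011.

Blanc, G. Subsampling suffices for adaptive data analysis. arXiv:2302.08661, 2023.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.

Dbouk, H., Gazagnadou, N., Reisser, M., and Louizos, C. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

Feldman, V. and Steinke, T. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

Gupta, D., Razaviyayn, M., and Sharan, V. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.

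Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Kaufman, R. On Hausdorff dimension of projections. *Mathematika*, 1968.

Kingma, D. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.

Liu, X., Zhang, H., Gu, B., and Chen, H. General stability analysis for zeroth-order optimization algorithms. *ICLR*, 2024.

Malladi, S., Gao, T., Nichani, E., Damian, A., Lee, J. D., Chen, D., and Arora, S. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Mou, W., Wang, L., Zhai, X., and Zheng, K. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

Neu, G., Dziugaite, G. K., Haghifam, M., and Roy, D. M. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.

Nikolakakis, K., Haddadpour, F., Kalogerias, D., and Karbasi, A. Black-box generalization: Stability of zeroth-order learning. arXiv:2202.06880, 2022.

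Petrov, V. V. *Sums of Independent Random Variables*. Springer, 1975.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Wang, J. and Tang, Y. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators. arXiv:2611.01373, 2026.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

# Appendix

## A Related Work

**Zeroth-Order Optimization.** Nikolakakis et al. (2022) and Liu et al. (2024) extend the stability analysis of Hardt et al. (2016) to ZO methods. Dimension-free *convergence* is known under curvature conditions (Malladi et al., 2023; Akiyama, 2026). Dbouk et al. (2026) find that the second moments of ZO-Adam carry little coordinate-wise information. Gupta et al. (2025) show that ZO noise alone does not give worst-case differential privacy, and Wang & Tang (2026) study how privacy depends on the law of the direction. Our guarantee concerns average information along diverse runs, so it is consistent with the negative result.

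**Information and Generalization.** The link between mutual information and generalization is due to Russo & Zou (2016) and Xu & Raginsky (2017). Bounds for nonconvex gradient methods usually add noise, either to the algorithm (Mou et al., 2018) or to the analysis at the price of a sensitivity term (Neu et al., 2021).

We take the leave-one-out KL method from Feldman & Steinke (2018). Using subsampling as the only noise, and mixing a little uniform mass into the reference law, come from Blanc (2023). Bhaskar et al. (2011) use the randomness of a sum in place of privacy noise. The saddle-point method is classical (Petrov, 1975), and the smoothing effect of random projections goes back at least to Kaufman (1968). The second inequality of Corollary 4.1 uses an exponential moment of Catoni (2007).

## B Auxiliary Lemmas

We use two standard facts (Boucheron et al., 2013):

- An $a$-Lipschitz function $V$ of a standard Gaussian vector has $\operatorname{Var}V\le a^2$ and $\mathbb P(V\le\mathbb EV-t)\le e^{-t^2/(2a^2)}$.
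- The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

Throughout Appendices B–D, $\gamma=N^{-3}$ and $C_1$ is sufficiently large. Since $B\le n/2$, a batch omits any given index with probability at least $\frac12$.

Let $x_1,\dots,x_n$ have mean zero and variance one, and put $\varphi(\omega)=\frac1n\sum_je^{\mathrm i\omega x_j}$. For $0<h\le1$ and an independent $\zeta\sim\mathcal N(0,1)$, set

$$
Y=\sum_{l=1}^Bx_{I_l}+h\zeta .
$$

Let $f$ be the density of $Y$, and let $f_i$ be its density given that the batch omits $i$. Call $(x,h)$ *$A$-regular* if $\max_j|x_j|\le A$ and

$$
\int(1+B\omega^2)^2\,\mathcal E(\omega)\,d\omega\le\frac{C_0}{\sqrt B},\qquad \mathcal E(\omega)=\exp\Big(-\frac B8\big(1-|\varphi(\omega)|^2\big)-\frac{h^2\omega^2}2\Big). \tag{1}
$$

Here $C_0=3+\int(1+t^2)^2e^{-t^2/12}dt$.

Since $1-\cos t\ge t^2/3$ for $|t|\le2$,

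$$
1-|\varphi(\omega)|^2=\frac1{n^2}\sum_{j,j'}\big(1-\cos\omega(x_j-x_{j'})\big)\ge\frac23\omega^2\quad\text{if }|\omega|\max_j|x_j|\le1 . \tag{2}
$$

These low frequencies contribute at most $(C_0-3)/\sqrt B$ to (1).

**Lemma B.1 (Effect of One Example).** *Let $(x,h)$ be $A$-regular and $CA^2\le B\le n/2$. Then $f\le C_0/\sqrt B$. For $|y|\le B/(8A)$, we have $\mathbb P(|Y|>|y|)\le2e^{-y^2/(4B)}$ and*

$$
\Big|\frac{f_i(y)}{f(y)}-1+\frac{x_iy}{n-1}\Big|\le\frac{CA}{n}(1+|x_i|)\Big(1+\frac{y^2}B\Big). \tag{3}
$$

*Proof.* The bound on $f$ follows from Fourier inversion and (1). Condition (1) also gives

$$
\int|\omega|^j\mathcal E(\omega)\,d\omega\le C_0B^{-(j+1)/2},\qquad 0\le j\le4. \tag{4}
$$

*Tilting.* Let $M(z)=\frac1n\sum_je^{zx_j}$, and let $\psi=\log M$ on the real line. For $|\lambda|\le1/(4A)$, the weights $e^{\lambda x_j}/(nM(\lambda))$ are within a factor $e^{2A|\lambda|}\le e^{1/2}$ of uniform. The variance of $x$ under these weights, which is $\psi''(\lambda)$, therefore lies in $[e^{-2A|\lambda|},e^{2A|\lambda|}]$. In particular $\mathbb Ee^{\lambda Y}\le e^{B\lambda^2}$. Taking $\lambda=\pm y/(2B)$ proves the tail bound.

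Given $y$, choose $\lambda$ with $B\psi'(\lambda)+h^2\lambda=y$. The bounds on $\psi''$ show that it exists and that

$$
|\lambda|\le\frac{2|y|}B\le\frac1{4A},\qquad |B\lambda-y|\le CA\Big(1+\frac{y^2}B\Big). \tag{5}
$$

Write $z=\lambda+\mathrm i\omega$ and

$$
a=\frac{M(z)}{M(\lambda)},\qquad \Delta_i=\frac{M(z)-e^{zx_i}}{(n-1)M(\lambda)},\qquad \Gamma=e^{-\mathrm i\omega B\psi'(\lambda)-h^2\omega^2/2}.
$$

Inverting the Laplace transforms along $\operatorname{Re}z=\lambda$ gives

$$
f(y)=W\!\int a^B\,\Gamma\,d\omega,\qquad f_i(y)=W\!\int(a+\Delta_i)^B\,\Gamma\,d\omega,
$$

with the same factor $W=M(\lambda)^Be^{-\lambda y+h^2\lambda^2/2}/(2\pi)$.

Each tilted weight is at least $e^{-1/2}/n$, so

$$
|a|\le1-e^{-1/2}(1-|\varphi|)\le1-0.3(1-|\varphi|^2).
$$

Also $|\Delta_i|\le C/n$. Since $4\le B\le n$,

$$
(|a|+|\Delta_i|)^{B-2}|\Gamma|\le C\mathcal E(\omega). \tag{6}
$$

*The denominator.* The function $ae^{-\mathrm i\omega\psi'(\lambda)}$ is the characteristic function of a centered variable bounded by $2A$, with variance $v=\psi''(\lambda)\in[0.6,1.7]$. It differs from $e^{-v\omega^2/2}$ by at most $CA|\omega|^3$. Hence

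$$
\big|a^B\Gamma-e^{-(Bv+h^2)\omega^2/2}\big|\le CBA|\omega|^3\big(\mathcal E(\omega)+e^{-B\omega^2/8}\big).
$$

Integrate against $1$ and against $\omega$. By (4) and $B\ge CA^2$,

$$
\int a^B\Gamma\,d\omega\ge B^{-1/2},\qquad\Big|\int\omega\,a^B\Gamma\,d\omega\Big|\le CAB^{-3/2}. \tag{7}
$$

*The difference.* We have $|\operatorname{Re}(zx_j)|\le\frac14$ for all $j$. Taylor's formula therefore gives, for every $\omega$,

$$
|M(z)-1|\le C\min(|z|,|z|^2),\qquad|\Delta_i|\le\frac{C|z|(1+|x_i|)}n,
$$

$$
\Delta_i=-\frac{zx_i}{(n-1)M(\lambda)}+O\Big(\frac{|z|^2(1+x_i^2)}n\Big).
$$

Expand $(a+\Delta_i)^B$ to first order in $\Delta_i$. The remainder is at most $B^2|\Delta_i|^2(|a|+|\Delta_i|)^{B-2}$. Using (6), $B\le n$ and $1/M(\lambda)=a+O(|z|)$, we obtain

$$
\big((a+\Delta_i)^B-a^B\big)\Gamma=-\frac{Bx_i}{n-1}\,z\,a^B\Gamma+O\Big(\frac Bn(1+x_i^2)(\lambda^2+\omega^2)\,\mathcal E(\omega)\Big).
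$$

Integrate and divide by $\int a^B\Gamma$. By (4) and (7),

$$
\frac{f_i(y)}{f(y)}-1=-\frac{x_i}{n-1}\big(B\lambda+O(A)\big)+O\Big(\frac{(1+x_i^2)(1+B\lambda^2)}n\Big).
$$

Now (5) and $1+x_i^2\le A(1+|x_i|)$ give (3). ∎

Next, fix $S$ and the past, and let $O$ be the optimizer's next observation. Let $P$ be its law, and let $P_i$ be its law given that the batch omits $i$. Let $U$ be its law when the batch is uniform on $\mathcal Z^B$. Define

$$
Q_i=(1-\gamma)P_i+\gamma U,
$$

which does not depend on $z_i$.

Call the step *$A$-simulable* if there is a random $\xi$, independent of the batch and of $\zeta$, with two properties:

1. It determines a pair $(x,h)$ that is $A$-regular with probability at least $1-C\gamma$.
2. Using the same batch, $O$ can be coupled to the output $O'$ of a Markov kernel applied to $(\xi,Y)$, so that $\mathbb P(O\ne O')\le C\gamma$.

**Lemma B.2 (Cost of One Step).** *Let $CA^2\ell\le B\le n/2$. Every step satisfies $\sum_i\mathrm{KL}(P\|Q_i)\le N^2B/n$. An $A$-simulable step satisfies*

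$$
\sum_{i=1}^n\mathrm{KL}(P\|Q_i)\le\Big(\frac12+CA\sqrt{\frac\ell B}\Big)\frac Bn .
$$

*Proof.* Put $\Lambda=B\log|\mathcal Z|+3\ell$, so that $n\Lambda\le BN$. The law of $O$ given any batch is at most $|\mathcal Z|^BU\le e^\Lambda Q_i$. Split $P$ according to whether the batch contains $i$. Convexity gives $\mathrm{KL}(P\|Q_i)\le2\gamma+\Lambda B/n$. Summing over $i$ proves the first claim.

*Reduction to $Y$.* Let $F(r)=r\log r-r+1$ on $[\frac14,2]$. Continue $F$ along its tangent on $[0,\frac14]$, and with slope $\Lambda$ on $[2,\infty)$. Then $F$ is convex and $0\le F(r)\le1+\Lambda r$. Let $D_F$ be the associated divergence, so $D_F(f\|g)=\int gF(f/g)$ for densities.

The function $(s,t)\mapsto tF(s/t)$ is $2\Lambda$-Lipschitz in each variable. Hence $D_F$ is $4\Lambda$-Lipschitz in each argument with respect to total variation.

On $[\frac14,e^\Lambda]$ we have $F(r)\ge r\log r-r+1$. Because $P\ge P_i/2$, we have $Q_i\le2\gamma U$ on the set $\{dP/dQ_i<\frac14\}$, so this set has $Q_i$-measure at most $2\gamma$. Consequently

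$$
\mathrm{KL}(P\|Q_i)\le D_F(P\|Q_i)+2\gamma\le D_F(P\|P_i)+C\gamma\Lambda .
$$

Conditioning on the omission of $i$ at most doubles $\mathbb P(O\ne O')$. The Lipschitz property and data processing thus yield

$$
\mathrm{KL}(P\|Q_i)\le\mathbb E_\xi D_F(f\|f_i)+C\gamma\Lambda. \tag{8}
$$

Irregular pairs $(x,h)$ contribute at most $C\gamma\Lambda$ to the expectation.

*Regular pairs.* Put $\eta=A\sqrt{\ell/B}$, which is small, and $y_0=4\sqrt{B\ell}\le B/(8A)$. Since $f_i\le2f$, the region $|y|>y_0$ contributes at most $(2+\Lambda)\mathbb P(|Y|>y_0)\le C\gamma\Lambda$.

For $|y|\le y_0$, let $t_i=f_i/f-1$. By (3), $|t_i|\le C\eta$, and so

$$
f_iF(f/f_i)=f\cdot\big(t_i-\log(1+t_i)\big)\le\tfrac12(1+C\eta)f\,t_i^2 .
$$

We have $\mathbb EY^2\le B+1$ and $\mathbb EY^4\le C(B^2+BA^2)\le CB^2$. By (3) and Minkowski's inequality,

$$
\Big(\frac1n\sum_i\int_{|y|\le y_0}ft_i^2\Big)^{1/2}\le\frac{\sqrt{B+1}}{n-1}+\frac{CA}n\le(1+C\eta)\frac{\sqrt B}n .
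$$

Summing (8) over $i$ gives $(\frac12+C\eta)B/n+Cn\gamma\Lambda$. Finally, $n\gamma\Lambda\le BN^{-2}\le\eta B/n$. ∎

## C Proof of Theorem 4.1 and Corollary 4.1

Fix a good step, and put $\tilde g_j=(g_j-\bar g)/\sigma$ and $h_0=\gamma^3/\sqrt d$. For $\xi\sim\mathcal N(0,I_d)$, define

$$
y_j=\langle\tilde g_j,\xi\rangle,\qquad v^2=\frac1n\sum_jy_j^2,\qquad x_j=\frac{y_j}v,\qquad h=\frac{h_0}v .
$$

**Lemma C.1 (Random Projections Are Regular).** *With probability at least $1-3\gamma$, we have $v\ge\frac12$ and $(x,h)$ is $6K\sqrt\ell$-regular.*

*Proof.* Cap the eigenvalues of $\tilde\Sigma=\Sigma/\sigma^2$ at $1/k$. Their sum is still at least one: either the first $k$ all reach the cap, or the eigenvalues after the $k$-th are unchanged. So there is a symmetric contraction $J$, commuting with $\tilde\Sigma$, such that $J\tilde\Sigma J$ has trace one and norm at most $1/k$.

The function $\|(J\tilde\Sigma J)^{1/2}\xi\|$ is at most $v$, has mean square one, and is $k^{-1/2}$-Lipschitz. Thus $v\ge\frac12$ except with probability $e^{-k/200}\le\gamma$. Since $\|\tilde g_j\|\le K$, a union bound gives $\max_j|y_j|\le3K\sqrt\ell$ except with probability $\gamma$. It remains to verify (1).

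*One frequency.* Let $V(t)^2=1-|\frac1n\sum_je^{\mathrm ity_j}|^2$. Thus $V(t)$ is the standard deviation of the $n$ numbers $e^{\mathrm ity_j}$. Fix $t\ne0$ and put $t_0=\min(|t|,1/K)$.

Because $t^2I\succeq t_0^2J^2$, we may write $t\xi=t_0J\xi'+\xi''$, with $\xi'$ standard Gaussian and $\xi''$ independent of it. Given $\xi''$, the function $V(t)$ is $t_0k^{-1/2}$-Lipschitz in $\xi'$. Moreover,

$$
\mathbb E[V(t)^2\mid\xi'']\ge\frac1{n^2}\sum_{j,j'}\Big(1-e^{-t_0^2\|J(\tilde g_j-\tilde g_{j'})\|^2/2}\Big)\ge0.43\,t_0^2 .
$$

The last step uses $1-e^{-s}\ge0.43s$ on $[0,2]$. The conditional variance is at most $t_0^2/k$, so the conditional mean is at least $0.6t_0$. Call $t$ *exceptional* if $V(t)<t_0/2$. Each fixed $t$ is exceptional with probability at most $e^{-k/200}$.

*All frequencies.* Substitute $\omega=vt$ in (1). The range $|t|\le1/(3K\sqrt\ell)$ is covered by (2). Elsewhere, use $v\le3K\sqrt\ell\le\sqrt B$ to bound the weight $v(1+Bv^2t^2)^2$ by $B^5(1+t^2)^2$. Three contributions remain.

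- Non-exceptional $t$ with $1/(3K\sqrt\ell)<|t|\le1/K$ contribute at most $8B^5e^{-B/(288K^2\ell)}$.
- Non-exceptional $t$ with $|t|>1/K$ contribute at most $CB^5h_0^{-5}e^{-B/(32K^2)}$.
- Exceptional $t$ contribute at most $B^5\int_{\rm exc}(1+t^2)^2e^{-h_0^2t^2/2}dt$, whose expectation is at most $CB^5h_0^{-5}e^{-k/200}$.

By the choices of $B$ and $k$, these three bounds are each at most $\gamma/\sqrt B$. Markov's inequality, applied to the third, completes the proof. ∎

**Lemma C.2 (The Estimator Blurs Its Scalar).** *A good step is $6K\sqrt\ell$-simulable.*

*Proof.* Write $u=\sqrt r\,w$, where $w=\xi/\|\xi\|$ and $r\sim\chi_d^2$ is independent. Put

$$
X=\frac1\sigma\sum_l\langle g_{I_l},\xi\rangle,\qquad\tilde X=X+h_0\zeta=\frac{B\langle\bar g,\xi\rangle}\sigma+vY .
$$

The finite difference of example $j$ along $\rho w$ equals $\rho\langle g_j,w\rangle+e_j(\rho)$. Smoothness gives $|e_j'(\rho)|\le\mu L\rho$ and $|e_j(\rho)|\le\mu L\rho^2/2$. If $\mu=0$, then $e_j=0$. Therefore

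$$
\hat g=\frac{\sigma\xi}{B\|\xi\|^2}\big(rX+E(r)\big),\qquad E(r)=\frac{\|\xi\|\sqrt r}\sigma\sum_le_{I_l}(\sqrt r).
$$

We compare $\hat g$ with

$$
O'=\frac{\sigma\xi}{B\|\xi\|^2}\,r\tilde X,
$$

which is the output of a Markov kernel applied to $(\xi,Y)$.

Outside an event of probability $C\gamma$, we have $\|\xi\|^2\le d/\gamma$, $|\zeta|\le1/\gamma$ and $|\tilde X|\ge\gamma$. The last inequality follows from Lemma C.1 and the density bound in Lemma B.1. Fix a batch, $\xi$ and $\zeta$ satisfying all three.

For $r\le d/\gamma$, condition (D-2) gives

$$
\max\{|E(r)|/r,\ |E'(r)|\}\le\frac{B\mu Ld}{\sigma\gamma}\le\frac{\gamma^2}{\sqrt d}.
$$

Also $|h_0\zeta|\le\gamma^2/\sqrt d$. So $rX+E(r)=\tilde X\,\Psi(r)$, where on $(0,d/\gamma]$

$$
|\Psi(r)/r-1|\le\kappa,\qquad|\Psi'(r)-1|\le\kappa,\qquad\kappa=2\gamma/\sqrt d .
$$

Let $q(r)\propto r^{d/2-1}e^{-r/2}$ be the density of $r$. On this interval $\Psi$ is increasing, and

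$$
\log\frac{q(\Psi(r))\Psi'(r)}{q(r)}\ge-\frac\kappa2|d-2-r|-d\kappa^2-2\kappa .
$$

The total variation distance between the laws of $\Psi(r)$ and $r$ is thus at most

$$
1-\int_0^{d/\gamma}\min\{q(r),q(\Psi(r))\Psi'(r)\}\,dr\le\gamma+\frac\kappa2\big(2+\sqrt{2d}\big)+d\kappa^2+2\kappa\le C\gamma .
$$

A maximal coupling, conditional on the batch, $\xi$ and $\zeta$, finishes the proof. ∎

**Proof of Theorem 4.1.** Condition on the internal randomness, which is independent of $S$. The run is then a function of the observations. Let $P_t$ and $Q_{t,i}$ be the laws of Lemma B.2 at step $t$. Let $\mathbf Q_i$ be the law of the run when every observation is drawn from $Q_{t,i}$. It does not depend on $z_i$.

Independence of the examples and the chain rule give

$$
I(S;\mathcal R)\le\sum_iI(z_i;\mathcal R\mid S_{-i})\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathcal R\mid S)\,\|\,\mathbf Q_i\big)=\mathbb E\sum_{t=1}^T\sum_i\mathrm{KL}(P_t\|Q_{t,i}).
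$$

By Lemmas B.2 and C.2, a good step contributes at most $(\frac12+\varepsilon)B/n$, and any other step at most $N^2B/n$. Each step fails to be good with probability at most $p$. ∎

**Proof of Corollary 4.1.** Whether a step is good is determined by $S$ and the past. For each $i$, modify the run by drawing observations from $Q_{t,i}$ from the first bad step onward. The modified run can be coupled to agree with the true one with probability at least $1-p$.

Let $\kappa_i$ be the KL divergence of the modified run from $\mathbf Q_i$, averaged over $S$ and the internal randomness. Only steps before the first bad one contribute, and up to that step all the modified runs have the true law. Hence

$$
\frac1n\sum_i\kappa_i\le\Big(\frac12+\varepsilon\Big)\frac\tau n .
$$

Under $\mathbf Q_i$, the example $z_i$ is independent of $\theta_T$. By Hoeffding's lemma, $R(\theta_T)-\mathrm{err}(\theta_T;z_i)$ then has log-moment generating function at most $\lambda^2/8$. By Donsker–Varadhan, its mean under the modified run is at most $\sqrt{\kappa_i/2}$ in absolute value. Returning to the true run costs $2p$. Averaging over $i$ and applying Jensen's inequality proves the first claim.

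For the second, use the function $(1-e^{-\lambda})R(\theta_T)-\lambda\,\mathrm{err}(\theta_T;z_i)$. Its range has length at most $1+\lambda$. Its exponential has mean at most one under $\mathbf Q_i$, because $e^{-\lambda x}\le1-(1-e^{-\lambda})x$ on $[0,1]$. ∎

## D Proof of Theorem 4.2

The last two proofs use only that good steps are simulable. It therefore suffices to show that (F) implies $A$-simulability. Take $\xi$ constant and $h=2^{-b}\gamma^4$, so that $2^bN^{13}=N/h$.

In (1), the range $|\omega|\le1/A$ is covered by (2). By (F), the range $1/A\le|\omega|\le N/h$ contributes at most $CB^2h^{-5}e^{-B/(32A^2)}$. The remaining range contributes at most $CB^2h^{-5}e^{-N^2/4}$. Both quantities are at most $B^{-1/2}$, since $C_1A^2(\ell+b)\le B\le N$. So $(x,h)$ is $A$-regular.

Let $v$ be the standard deviation of the values $D_t(z_j)$. Put $X=\sum_lD_t(z_{I_l})/v$ and $\tilde X=X+h\zeta$, so that $\tilde X$ is a translate of $Y$. Couple $O=\mathrm{fl}(vX/B)$ with $O'=\mathrm{fl}(v\tilde X/B)$.

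Outside an event of probability $C\gamma$, we have $|h\zeta|\le h/\gamma$, $|\tilde X|\ge2\gamma$ and $|Y|\le\sqrt B/\gamma$. In that case $O\ne O'$ requires $\tilde X$ to lie within $h/\gamma$ of a rescaled breakpoint of magnitude at least $\gamma$.

Such breakpoints are $2^{-b}\gamma$-separated, so at most $C2^b\sqrt B/\gamma^2$ of them are relevant. The density of $\tilde X$ is at most $C_0/\sqrt B$. The probability of landing near one is therefore at most $C2^bh/\gamma^3=C\gamma$. ∎

## E Proofs of Theorems 5.1 and 5.2

All losses in this appendix are linear. Thus $\hat g=\langle g,u\rangle u$, where $g$ is the batch gradient, regardless of $\mu$ and the optimizer. Independence of the examples gives $I(S;V)\ge\sum_iI(z_i;V)$ for any random $V$. Let $n_z$ be the multiplicity of $z$ in $S$.

**Proof of Theorem 5.1(a).** Put $G=\sum_t\hat g_t=-\theta_T/\alpha$ and $\lambda=B/n$. Let $z'$ be a fresh example. Since $\mathbb EG_{z_i}\ge T/n$, Donsker–Varadhan gives

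$$
I(z_i;\theta_T)\ge\frac\tau n-\log\mathbb Ee^{\lambda G_{z'}} .
$$

The batch gradient $g$ is a probability vector. The quadratic form $\langle g,u\rangle u_z$ has eigenvalues $(g_z\pm\|g\|)/2$ and otherwise zero. Hence

$$
\mathbb E_ue^{\lambda\hat g_z}=\big((1-\lambda g_z)^2-\lambda^2\|g\|^2\big)^{-1/2}\le1+(1+C\lambda)\Big(\lambda g_z+\frac{\lambda^2}2\|g\|^2\Big).
$$

Given $S$, we have $\mathbb Eg_z=n_z/n$ and $\mathbb E\|g\|^2\le1/B+\max_yn_y/n$. With $a=(1+C\lambda)\tau/n\le C$, independence of the steps yields

$$
\mathbb E[e^{\lambda G_{z'}}\mid S,z']\le\exp\Big(a\Big(\frac12+n_{z'}+\frac\lambda2\max_yn_y\Big)\Big)\le\exp\Big(a\Big(\frac{1+\lambda}2+2D\Big)\Big).
$$

Here $D$ counts the entries of $(z_1,\dots,z_n,z')$ that repeat an earlier entry. It is stochastically dominated by $\mathrm{Bin}(n,n^{-5})$, so $\log\mathbb Ee^{2aD}\le Ca/n$. Therefore $I(z_i;\theta_T)\ge(\frac12-C\lambda)\tau/n$. Summing over $i$ proves the claim. ∎

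**Lemma E.1 (Biased Signs).** *Let $X=\sum_tw_t\epsilon_t$, where $w_t\ge0$ and the $\epsilon_t$ are independent signs with means $q_t\ge0$. For $W>0$, we have $\mathbb E\tanh(X/W)\ge0$. If $\sum_tw_t^2\le W^2$, then $\mathbb E\tanh(X/W)\ge c\min(1,\mathbb EX/W)$.*

*Proof.* Let $m=\sum_tw_tq_t$, and let $H(s)$ be the expectation when the means are $sq_t$. Then $H(0)=0$. With $X_{-t}=X-w_t\epsilon_t$,

$$
H'(s)=\sum_t\frac{q_t}2\,\mathbb E\Big[\tanh\frac{X_{-t}+w_t}W-\tanh\frac{X_{-t}-w_t}W\Big]\ge0 .
$$

Suppose that $\sum_tw_t^2\le W^2$ and $sm\le W$. By Chebyshev's inequality, $|X_{-t}|\le3W$ with probability at least $\frac34$, so $H'(s)\ge cm/W$. Integrate up to $s=\min(1,W/m)$. ∎

**Proof of Theorem 5.1(b).** Constants in this proof may depend on $\beta_1,\beta_2$. Fix $S$ and a coordinate $z$. Let $\mathbf c_t$ be the vector counting the occurrences of each example in batch $t$. Then

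$$
\hat g_{t,z}=\frac{\|\mathbf c_t\|}B\,\xi_t\,u_{t,z}.
$$

Given the counts, the pairs $(\xi_t,u_{t,z})$ are independent across $t$. Each is a pair of jointly Gaussian standard variables with correlation $\rho_t=\mathbf c_{t,z}/\|\mathbf c_t\|\ge0$.

Condition also on all $|\xi_t|$ and $|u_{t,z}|$. The signs $\epsilon_t$ of $\hat g_{t,z}$ are then independent, with means

$$
q_t=\tanh\frac{\rho_t|\xi_tu_{t,z}|}{1-\rho_t^2},
$$

read as $1$ if $\rho_t=1$. The second moments $\hat v_{t,z}$ do not depend on these signs. Therefore

$$
-\frac{\theta_{T,z}}\alpha=\sum_tw_t\epsilon_t,\qquad w_t=\sum_{r=t}^T\frac{(1-\beta_1)\beta_1^{r-t}}{1-\beta_1^r}\cdot\frac{|\hat g_{t,z}|}{\sqrt{\hat v_{r,z}}+\delta},
$$

with weights fixed by the conditioning.

*Upper bound on the weights.* Suppose now that $S$ has distinct entries and $z\in S$. Put $\nu=1/(1+\delta\sqrt B)$. We have $\hat v_{r,z}\ge(1-\beta_2)\beta_2^{r-t}\hat g_{t,z}^2$ and $\beta_1^2<\beta_2$, so $w_t\le C\min(1,|\hat g_{t,z}|/\delta)$. Also $\mathbb E\hat g_{t,z}^2\le6/B$. Hence $\mathbb E\sum_tw_t^2\le C\nu^2T$.

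*Lower bound on the drift.* The event $\mathbf c_{t,z}\ge1$ has probability between $B/(2n)$ and $B/n$. Conditioning on one draw being $z$ gives $\mathbb E[\mathbf c_{t,z}\|\mathbf c_t\|^2]\le(B/n)(2+4B)$. So, given $\mathbf c_{t,z}\ge1$, the means of $\|\mathbf c_t\|^2$ and $\hat v_{t,z}$ are at most $12B$ and $36/B$.

For suitable constants, it follows that with conditional probability at least $\frac12$,

$$
\|\mathbf c_t\|^2\le CB,\qquad\hat v_{t,z}\le C/B,\qquad|\xi_tu_{t,z}|\ge c .
$$

Since always $\|\mathbf c_t\|^2\ge B$, each such step has $w_t\ge c\nu$ and $q_t\ge c/\sqrt B$.

Let $J$ count these steps. Then $\mathbb EJ\ge\tau/4$. Also $J$ is at most a binomial variable of mean at most $\tau$, so $\mathbb EJ^2\le2\tau^2$. By the Paley–Zygmund inequality, $J\ge\tau/8$ with probability at least $1/128$.

Take $W=C'\nu\sqrt T$ with $C'$ large. With probability at least $1/256$,

$$
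\sum_tw_t^2\le W^2\qquad\text{and}\qquad\frac1W\sum_tw_tq_t\ge\frac{c\tau}{\sqrt{BT}}=c\sqrt{\frac\tau n}.
$$

*The gap.* Let $\mathrm{err}(\theta;z)=\frac12+\frac12\tanh(\theta_z/(\alpha W))$ and $a_z=\frac12-\mathbb E[\mathrm{err}(\theta_T;z)\mid S]$. By symmetry, $a_z=0$ for $z\notin S$. By Lemma E.1, $a_z\ge0$ always, and $a_z\ge c\sqrt{\tau/n}$ when $z\in S$ and $S$ has distinct entries. Finally,

$$
\epsilon_{\rm gen}=\mathbb E\sum_{z:\,n_z\ge1}\Big(\frac{n_z}n-n^{-6}\Big)a_z\ge c\sqrt{\tau/n}.\qquad∎
$$

**Lemma E.2 (Decoding).** *Let $g$ belong to a known set of $V$ vectors of norm at most $2$, any two at distance at least $\rho\in(0,1]$. Then $g$ can be recovered from $\hat g=\langle g,u\rangle u$ except with probability $CVd^{-1/8}/\rho$.*

*Proof.* If $\hat g=0$, output $0$. Otherwise output the candidate $g'$ for which

$$
\frac{d\langle g',\hat g\rangle}{\|\hat g\|^2}=\frac d{\|u\|^2}\cdot\frac{\langle g',u\rangle}{\langle g,u\rangle}
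$$

is closest to one. We may assume that $d$ is large. Except with probability $Cd^{-1/4}$, we have $|d/\|u\|^2-1|\le d^{-1/4}$ and $|\langle g,u\rangle|\le2d^{1/8}$. A wrong candidate can then be chosen only if $|\langle g'-g,u\rangle|\le Cd^{-1/8}$. This has probability at most $Cd^{-1/8}/\rho$ for each $g'$. ∎

**Proof of Theorem 5.2.** Suppose that the run determines a set that contains $z_i$ with probability $a$ and a fresh example with probability $a'$. By data processing,

$$
I(z_i;\mathcal R)\ge a\log(a/a')-a. \tag{9}
$$

Note also that each index is drawn at least once with probability at least $1-1/e$.

(a) There are at most $n^{6B}$ batch gradients, and they are $1/B$-separated. For small $c$, Lemma E.2 recovers all batches with probability at least $0.99$. The set of decoded examples has size at most $2n$. So $a\ge0.6$ and $a'\le2n^{-5}$, and summing (9) gives $I(S;\mathcal R)\ge n\log n$. An optimizer that outputs the indicator vector of this set has gap at least $\frac12$ for the error $\mathbf 1\{\theta_z=0\}$.

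(b) Let $z=(\epsilon,j)$, where $\epsilon$ is a uniform sign. The independent label $j$ is $0$ with probability $1-1/(4B)$ and is otherwise uniform on $[n^6]$. Put

$$
\mathcal L(\theta;z)=\Big(\epsilon+\frac j{2Bn^6}\Big)\theta_1 .
$$

The batch gradient determines the sum of the labels in the batch. Its values are polynomially many in $n$ and inverse-polynomially separated. For $d\ge n^C$, Lemma E.2 therefore recovers all label sums with conditional probability at least $0.99$.

Take the set of examples whose label is a nonzero decoded sum. Then $a'\le n^{-5}/(4B)$. Suppose that $z_i$ has a nonzero label and is drawn. In the batch of its first appearance, another draw has a nonzero label with probability at most $B/n+\frac14\le\frac12$. Hence $a\ge0.3/(4B)$, and summing (9) gives $I(S;\mathcal R)\ge c(n/B)\log n$. ∎
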